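\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Which Denoising Auto-Encoders Determine\\ the Data Generating Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which reconstruction losses allow a denoising auto-encoder, trained at one fixed noise level, to retain the distribution of its data? Under Gaussian noise the squared loss does, because its minimizer gives the score. We show that this property is fragile. For the squared loss, and for every other smooth convex loss, there is additive noise arbitrarily close to Gaussian under which different densities have exactly the same optimal auto-encoder. We then find all the losses that are safe. Among convex losses that are separable or even in each coordinate, the optimal auto-encoder determines the score under every regular corruption if and only if the loss is a sum of quantile losses, such as the $\ell_1$ loss. Regular corruptions include all coordinatewise additive noise whose negative log-density has curvature between two positive constants. Under such noise a quantile loss determines the clean distribution in every dimension, with no assumption on the data. The positive result comes from a Markov chain built from the reconstruction function. The negative results come from a Wiener--Hopf index and a fixed point argument.
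\end{abstract}

\section{Introduction}

A denoising auto-encoder is trained to predict a clean example $X$ from a corrupted copy $Y$. The result is a reconstruction function $r$, which returns a single point for each input. It is not obvious that such a function can stand in for a probability distribution.

\citet{AB} showed that it can when the loss is quadratic and the noise is small and Gaussian: $r(y)-y$ is then proportional to the score of the data. At a fixed Gaussian noise level it is proportional to the score of the corrupted data \citep{Efron,Vincent}, which still determines the clean distribution. Alain and Bengio asked whether their conclusion extends to other reconstruction losses, to other reasonable corruptions and to discrete data, without a small-noise limit. Other losses are indeed used in practice \citep{Zhao}. The extension of \citet{BYAV} allows general corruptions, but it replaces $r$ by a model of the whole conditional law of $X$ given $Y$.

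Here we keep the point-valued auto-encoder. {\em Does the squared loss still determine the data when the noise is not exactly Gaussian? If not, is there a loss that does?} The first answer is no. The second is yes, and we identify all such losses within a broad class.

Section 2 states the counterexample and the classification, which are the main contributions. Section 3 explains how a quantile auto-encoder is inverted and relates the results to earlier work. All proofs are in the Appendix.

\section{Losses and Corruptions}

We call a conditional density $\cC(y|x)>0$ on $\R$ a {\em regular corruption} if $\log\cC$ is of class $C^2$ and, for some constants $\lambda,\Lambda$,
\begin{equation}\label{eq:reg}
0<\lambda\le \partial_x\partial_y\log\cC(y|x)\le\Lambda .
\end{equation}
Additive noise with density $e^{-U}$ is regular when $\lambda\le U''\le\Lambda$. On $\R^d$, a regular corruption applies one of these to each coordinate independently.

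The data distribution $\mu$ is an arbitrary probability measure. We write $q(y)=\int\cC(y|x)\mu(dx)$ for the corrupted density and $P_y$ for the law of $X$ given $Y=y$. By \eqref{eq:reg}, each $P_y$ has all exponential moments (Appendix~\ref{app:rep}).

A {\em loss} is a convex function $L:\R^d\to[0,\infty)$ that vanishes only at $0$ and grows at most exponentially. We also require that $L$ be a sum of functions of single coordinates, or be even in each coordinate. This is no restriction when $d=1$. It allows every $\ell_p$ norm and its powers, the Huber and pseudo-Huber losses, and so on. A function $r$ is an {\em optimal reconstruction} for $\mu$ if
\[
r(y)\in\mathop{\rm argmin}_m\int L(x-m)\,P_y(dx)\quad\text{for almost every }y .
\]
Whenever the denoising criterion $\E L(X-r(Y))$ can be finite, these are its minimizers.

Let $\gamma$ be the standard normal density. Call a loss on $\R$ {\em smooth} if it is $C^\infty$ and each derivative grows at most exponentially.

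\begin{theorem}\label{thm:near}
Let $L$ be a smooth loss on $\R$, for instance $L(z)=z^2$. Let $k,N\ge2$ and $\varepsilon>0$. There is a compactly supported function $\chi$ with $\|\chi\|_{C^k}<\varepsilon$ for which the following holds. Under additive noise with density proportional to $\gamma\,(1+\chi)$, all members of an $N$-dimensional convex family of continuous positive probability densities have the same optimal reconstruction.
\end{theorem}

For small $\varepsilon$ this noise is regular, and different members of the family have different corrupted densities. So the information survives the noise and is lost only in passing to $r$. The coincidence is exact, and no amount of capacity or data removes it.

For $0<\tau<1$ let $\rho_\tau(z)=\tau z_++(1-\tau)z_-$. A {\em quantile loss} is a loss of the form $\sum_ic_i\rho_{\tau_i}(z_i)$ with $c_i>0$. Its optimal reconstruction returns a posterior $\tau_i$-quantile of each coordinate. The $\ell_1$ loss is the case of medians.

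\begin{theorem}\label{thm:class}
The optimal reconstruction determines $q$, for every regular corruption and every data distribution on $\R^d$, if and only if $L$ is a quantile loss. More precisely:
\begin{enumerate}
\item[(a)] Let $L$ be a quantile loss and let the corruption be regular. Two data distributions with a common optimal reconstruction have the same $q$ and, for almost every $y$, the same posterior law of each $X_i$. They are equal if the noise is additive or if $d=1$.
\item[(b)] Let $L$ be any other loss. There is a regular additive noise such that, for every $\delta>0$, one can find positive densities $p_1,p_2$ at total variation distance at least $1/10$, and a regular corruption $\cC$, with these properties:
\begin{itemize}
\item for every $x$, $\cC(\cdot|x)$ is within $\delta$ of the additive corruption in total variation;
\item under $\cC$, the optimal reconstruction is $r(y)=y$ for both densities, although $q_1\ne q_2$;
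\item under the additive noise itself, both optimal reconstructions are uniformly within $\delta$ of the identity.
\end{itemize}
\end{enumerate}
\end{theorem}

Part (a) needs no density, no moments and no small noise. It covers discrete data and data on a manifold. Part (b) shows that a kink at the origin is not enough. The Euclidean norm fails for $d\ge2$, and so does $|z|+\varepsilon z^2$ for every $\varepsilon>0$.

\section{Recovering the Distribution from a Quantile Auto-Encoder}

\subsection{A Markov Chain Built from $r$}\label{sec:chain}

Let $d=1$, fix a regular corruption and write $\rho=\rho_\tau$. Given a nonconstant nondecreasing function $r$, set
\begin{align*}
S(x,y)&=\partial_y\log\cC(y|x), &
G(x,y)&=\cC(y|x)\exp\Big(-\int_0^yS(r(s),s)\,ds\Big),\\
D(x,y)&=S(x,y)-S(r(y),y), &
W(t,y)&=\frac{G(r(t),y)}{G(r(t),t)}=\exp\int_t^yD(r(t),s)\,ds .
\end{align*}
By \eqref{eq:reg}, $D(x,y)$ lies between $\lambda(x-r(y))$ and $\Lambda(x-r(y))$. Hence $W(t,\cdot)$ equals $1$ at $t$ and is nonincreasing as we move away from $t$. It tends to $0$ on the right unless $r(t)=\sup r$, and on the left unless $r(t)=\inf r$. Put $w(t)=1/\tau$ in the first exceptional case, $w(t)=1/(1-\tau)$ in the second, and $w(t)=1$ otherwise. Then
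\[
K(t,y)=w(t)\,\rho\big(D(r(t),y)\big)\,W(t,y)
\]
is a probability density in $y$.

To simulate a step from $t$, go left with probability $\tau$ and right otherwise, and stop where $W(t,\cdot)$ has fallen to an independent uniform level. In the exceptional cases, take the only available direction. The chain uses $r$ and the corruption, and nothing else.

A {\em generalized distribution} is a nonzero measure $\mu$, possibly of infinite mass, with $q(y)<\infty$ for all $y$. Its posteriors are well defined.

\begin{theorem}\label{thm:inv}
Fix a regular corruption on $\R$ and the loss $\rho_\tau$.
\begin{enumerate}
\item[(a)] Every nondecreasing $r:\R\to\R$ is the optimal reconstruction of a generalized distribution $\mu$, unique up to a constant factor.
\item[(b)] If $r$ is not constant, $K$ has a positive invariant density $g$ such that, for all $f\ge0$,
\begin{equation}\label{eq:rep}
\int f\,d\mu=\int f(r(t))\,\frac{w(t)g(t)}{G(r(t),t)}\,dt .
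\end{equation}
\item[(c)] If nondecreasing functions $r_n$ converge to $r$ almost everywhere, the corresponding posteriors converge weakly at every $y$.
\end{enumerate}
\end{theorem}

When $r$ takes finitely many values, the chain reduces to one with a state for each value. Its stationary vector then gives the weights of $\mu$. By (c), rounding a general $r$ and solving this linear system is a convergent method of inversion.

\subsection{An Exact Score}

Since $\partial_y\log q(y)=\int S(x,y)P_y(dx)$, equation \eqref{eq:rep} gives
\[
\partial_y\log q(y)=\frac{\int S(r(t),y)\,W(t,y)\,w(t)g(t)\,dt}{\int W(t,y)\,w(t)g(t)\,dt}.
\]
In $\R^d$ the same formula gives $\partial_i\log q(y)$ when it is applied to $r_i$ along the $i$-th coordinate line through $y$. Thus the score is still present, but it is read from a line of reconstructions.

\subsection{Two Simple Examples}

Take standard Gaussian noise, $\tau=1/2$ and $r(y)=\kappa y$ with $0<\kappa<1$. Then $W(t,y)=e^{-\kappa(y-t)^2/2}$, the chain is a symmetric random walk, and $g$ is constant. Formula \eqref{eq:rep} returns $\mathcal N(0,\kappa/(1-\kappa))$.

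Next take Laplace noise $e^{-|n|}/2$ and $\mu=(1-s)\delta_0+s\delta_1$. The posterior median is identically $0$ for all $s<1/(1+e)$. So log-concavity alone cannot replace \eqref{eq:reg}.

\subsection{Relation to Earlier Work}

\citet{RS} express the posterior mean in terms of $q$ for many corruptions. Theorem~\ref{thm:near} says that this map need not be invertible, even next to the Gaussian. For linear posterior means under additive noise, see \citet{DY}.

\citet{LMP}, \citet{PKL} and \citet{BDLP} prove that, in the Gaussian model, a linear posterior median or quantile forces a Gaussian prior. \citet{BD} study the stability of that characterization. The first two papers differentiate the quantile identity to obtain a convolution equation with a positive kernel. Our Lemma~\ref{lem:rep} starts from their idea. For general $r$ the equation is not a convolution, and a different uniqueness argument is needed.

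\citet{BDLP} also show that the loss $|z|^p$ with $p>2$ fails under Gaussian noise, by modulating the prior at a zero of a Fourier transform. We use the same modulation in Theorem~\ref{thm:class}(b). The work there is to produce such a zero for every non-quantile loss.

The existence part of Theorem~\ref{thm:inv} has precedents in the theory of monotone decision rules with finitely many actions \citep{KR}, and in the work of \citet{KMPS} on the clipped identity under log-concave noise.

\section{Conclusion}

An auto-encoder trained with a smooth loss can stop being an implicit density model after an arbitrarily small change of the Gaussian noise. Quantile losses remain implicit density models under every regular additive noise, and they alone determine the score under every regular corruption.

Several questions are not settled here. For nonsmooth, non-quantile losses, our exact counterexample uses a corruption that is only close to additive. We have not classified the losses that work for exactly Gaussian noise, and in particular we leave open $|z|^p$ with $1<p<2$. Masking noise is not regular. Finally, all statements concern the population criterion, and Theorem~\ref{thm:inv}(c) comes without a rate.

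\appendix
\section{Appendix}

\subsection{Smooth Losses and Almost Gaussian Noise}

We use the following theorem of \citet{Krein}. Let $\kappa\in L^1(\R)$, and suppose that the symbol $s(\xi)=1+\int\kappa(z)e^{i\xi z}dz$ has no real zero. Let ${\rm wind}(s)$ be the increase of $\arg s$ along $\R$, divided by $2\pi$. Then
\[
v\mapsto v+\int\kappa(z)\,v(\cdot+z)\,dz,
\]
compressed to $L^2(0,\infty)$, is Fredholm of index ${\rm wind}(s)$. By reflection, its compression to $L^2(-\infty,0)$ has index $-{\rm wind}(s)$.

\begin{proof}[Proof of Theorem~\ref{thm:near}]
{\em (Part 1: the noise.)} Put $\psi=L'$ and $n=k+2$. The function $\psi$ vanishes exactly at $0$. Let $f$ be the unnormalized density of $X-Y$, and take the data density $p(x)=1/(\pi\cosh x)$. The posterior density of $z=x-y$ is proportional to $f(z)\varpi(y,z)$, where
\[
\varpi(y,z)=\frac{1}{\cosh z+\tanh y\,\sinh z}.
\]
The optimal reconstruction is $y+m(y)$, where $\int\psi(z-m(y))f(z)\varpi(y,z)\,dz=0$. By the implicit function theorem, $m$ is a smooth function of $\tanh y\in[-1,1]$. As $y\to\pm\infty$ we have $\varpi\to e^{\mp z}$ and $m(y)\to m_\pm$. Monotonicity of likelihood ratios gives $m_+\le m(y)\le m_-$ and $m_+<m_-$.

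Fix a smooth cutoff $\phi$ equal to $1$ near $0$, put $\chi_j(z)=\phi(z)z_+^j/j!$, and let
\[
f(z)=\gamma(z)\big(1+\beta\chi_n(z-b)+\alpha\chi_{n-1}(z-a)\big).
\]
A superscript $0$ will mean $\alpha=0$. Choose $b$ below the value of $m_+$ for $f=\gamma$. Choose $\beta>0$ so small that $b<m_+^0$ and $\|\beta\chi_n\|_{C^k}<\min(\varepsilon,1)/2$. Define
\[
A_\pm=\psi(a-m_\pm)\gamma(a)e^{\mp a},\qquad
B_\pm=\beta\,\psi(b-m^0_\pm)\gamma(b)e^{\mp b}\ne0 .
\]
As $a\downarrow m_-^0$, $A^0_-$ tends to $0$ and $A^0_+$ does not. We can therefore fix $a>m_-^0$ such that the numbers
\[
R_\pm=|B_\pm/A^0_\pm|\,e^{\pm\eta(a-b)}
\]
satisfy $R_-\ge R_++1$ for all $\eta\in[0,1]$. Finally, $\alpha>0$ will be small. Then $m_\pm=m_\pm^0+O(\alpha)$ and $\sup m<a$.

{\em (Part 2: a linear equation.)} Set
\[
H(y,z)=\int_z^\infty\psi(s-m(y))f(s)\varpi(y,s)\,ds,\qquad
Tv(y)=\int H(y,z)\,v(y+z)\,dz .
\]
The kernel $H$ has Gaussian decay as $z\to\pm\infty$, uniformly in $y$. Suppose $v\in L^1$ and $Tv=0$, and let $h(x)=\int_{-\infty}^xv$. Integration by parts gives
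\[
\int\psi(z-m(y))f(z)\varpi(y,z)\,h(y+z)\,dz=0 .
\]
So if $\|v\|_1<1$, the density proportional to $p(1+h)$ has the same optimal reconstruction as $p$. It suffices to find $N$ linearly independent such $v$.

The first $n-1$ derivatives of $H$ in $z$ are continuous, and the $n$-th jumps only at $a$. Hence, as distributions,
\[
\partial_y^{n+1}Tv(y)=c(y)\,v(y+a)+\int H_1(y,z)\,v(y+z)\,dz,
\]
where $c(y)=(-1)^n\alpha\,\psi(a-m(y))\gamma(a)\varpi(y,a)$ is bounded away from $0$. The kernel $H_1$ is bounded with Gaussian decay in $z$. Both $c$ and $H_1$ are smooth functions of $\tanh y\in[-1,1]$, so they converge exponentially fast as $y\to\pm\infty$.

For $0<\eta<1$ write $v=\tilde v/\cosh(\eta x)$ with $\tilde v\in L^2$, so that $v\in L^1$. Define a bounded operator $\mathcal A$ on $L^2(\R)$ by
\[
\mathcal A\tilde v(y+a)=\cosh(\eta(y+a))\,c(y)^{-1}\,\partial_y^{n+1}Tv(y).
\]
If $\mathcal A\tilde v=0$, then $Tv$ is a polynomial that vanishes at infinity, so $Tv=0$.

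The operator $\mathcal A$ is the identity plus an integral operator. Replacing its kernel on each half-line by the limit at that end changes it by a Hilbert--Schmidt operator. So does deleting the two blocks that connect the half-lines. What remains is a direct sum of two operators as in Krein's theorem. Applying the limiting operators to exponentials shows that their symbols are
\[
s_\pm(\xi)=\frac{(-i\zeta)^nQ_\pm(\zeta)}{\alpha A_\pm e^{i\zeta a}},\qquad
\zeta=\xi\pm i\eta,\qquad
Q_\pm(\zeta)=\int\psi(z-m_\pm)f(z)e^{\mp z}e^{i\zeta z}dz .
\]
If neither symbol vanishes, then
\begin{equation}\label{eq:index}
\dim\ker\mathcal A\ge{\rm wind}(s_+)-{\rm wind}(s_-).
\end{equation}

{\em (Part 3: the winding numbers.)} We drop the subscript $\pm$. For $|{\rm Im}\,\zeta|\le2$ and $\zeta$ bounded away from $0$, repeated integration by parts gives
\begin{align*}
Q^0(\zeta)&=Be^{i\zeta b}(-i\zeta)^{-n-1}\big(1+O(1/|\zeta|)\big),\\
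Q(\zeta)&=Q^0(\zeta)+\alpha Ae^{i\zeta a}(-i\zeta)^{-n}+O(\alpha|\zeta|^{-n-1}).
\end{align*}
In particular the entire functions $Q^0_\pm$ have finitely many zeros in this strip. Fix a compact interval of values $\eta\in(0,1)$ whose lines avoid these zeros. For each $\alpha$, pick $\eta$ in that interval so that the lines also avoid the countably many zeros of $Q_\pm$. The estimates below are uniform in this choice. On the line,
\[
s=1+X,\qquad X=\alpha^{-1}e^{-i\zeta(a-b)}M(\zeta)\,(1+O(\alpha)),\qquad
M=\frac{(-i\zeta)^ne^{-i\zeta b}Q^0}{A^0}.
\]
The function $M$ does not depend on $\alpha$ and has no zero on the line. It equals $(B/A^0)(-i\zeta)^{-1}(1+O(1/|\zeta|))$, so its continuous argument is bounded. Also
\[
|X|=\frac{R}{\alpha|\xi|}\big(1+O(\alpha)+O(1/|\xi|)\big)\qquad\text{for }|\xi|\ge1 .
\]
For a constant $C$ and small $\alpha$, the line therefore splits into three regions.
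\begin{itemize}
\item On $|\xi|\le R/\alpha-C$ we have $|X|>1$. Here $\arg s$ changes by the same amount as $\arg X$ up to $\pi$, that is, by $-2(a-b)R/\alpha+O(1)$.
\item On $|\xi|\ge R/\alpha+C$ we have $|X|<1$, so ${\rm Re}\,s>0$ and the change is $O(1)$.
\item On the two remaining intervals, of length $2C$, Cauchy's estimates in the strip give $\frac{d}{d\xi}\arg X=-(a-b)+O(\alpha)$. So $s$ meets the negative axis a bounded number of times, and the change is $O(1)$.
\end{itemize}
Thus ${\rm wind}(s_\pm)=-(a-b)R_\pm/(\pi\alpha)+O(1)$. By \eqref{eq:index},
\[
\dim\ker\mathcal A\ge\frac{(a-b)(R_--R_+)}{\pi\alpha}-O(1),
\]
which exceeds $N$ for small $\alpha$. The noise has density proportional to $f(-\,\cdot)$, which is of the required form.
\end{proof}

\subsection{Every Non-Quantile Loss Fails}

\begin{lemma}\label{lem:zero}
Let $\ell$ be a convex function on $\R$ that tends to $+\infty$ at both ends, at most exponentially fast, and put $\psi=\ell'$. If the measure $d\psi$ is not a point mass, there are a regular noise density $\varphi$ and $\xi\ne0$ with
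\[
\int\psi\varphi=0,\qquad \int\psi(z)\varphi(z)e^{i\xi z}dz=0,\qquad \int\varphi(z)e^{i\xi z}dz\neq0 .
\]
\end{lemma}

\begin{proof}
Choose a sublevel set $[a,b]$ of $\ell$ so large that $A=-\psi(a)$ and $B=\psi(b)$ are positive and that $\nu=d\psi|_{(a,b)}$ is not a point mass. We may assume that $\psi$ is continuous at $a$ and $b$. The mass of $\nu$ is $A+B$.

By Wiener's lemma, the long-run mean of $|\hat\nu|^2$ is the sum of the squared atoms of $\nu$, which is less than $(A+B)^2$. Together with the Arzel\`a--Ascoli theorem, this gives $\xi_n\to\infty$ such that
\[
\int e^{\theta z+i\xi_nz}\,\nu(dz)\to\Omega(\theta)\quad\text{uniformly for }|\theta|\le1,\qquad |\Omega(0)|<A+B .
\]
We can therefore choose distinct $\omega_a,\omega_b$ in the punctured open unit disc with $A\omega_a+B\omega_b=\Omega(0)$.

For $\omega$ near $\omega_b$, write $\omega=e^{iu}(\sin s)/s$ with $s\in(0,\pi)$ and $u$ continuous in $\omega$. Take $b_n\to b$ with $e^{i\xi_nb_n}=1$. The uniform law on the interval with center $b_n+u/\xi_n$ and half-length $s/\xi_n$ has Fourier transform $\omega$ at $\xi_n$. In the same way, choose an interval near $a$ whose uniform law has transform $\omega_a$.

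Consider the trapezoid that rises linearly from $0$ to $1$ on the interval near $a$, and falls back to $0$ on the interval near $b$. Let $f=f_{n,\theta,\omega}$ be $e^{\theta z}$ times this trapezoid. It is log-concave. Put
\[
\Phi_n(\theta,\omega)=\Big(\int\psi f,\ \ i\xi_n\int\psi f e^{i\xi_nz}dz\Big)\in\R\times\mathbb C .
\]
The second component equals $-\int e^{i\xi_nz}d(\psi f)$. Expand $d(\psi f)$ by the product rule. The term $\theta\psi f\,dz$ contributes $o(1)$ by the Riemann--Lebesgue lemma. Hence, uniformly near $(0,\omega_b)$,
\[
\Phi_n(\theta,\omega)\to\Phi(\theta,\omega)=\Big(\int_a^b\psi e^{\theta z}dz,\ \ Ae^{\theta a}\omega_a+Be^{\theta b}\omega-\Omega(\theta)\Big).
\]
Likewise $i\xi_n\int fe^{i\xi_nz}dz\to e^{\theta b}\omega-e^{\theta a}\omega_a$.

Now convolve $f$ with a centered Gaussian of variance $\epsilon_n$, and multiply the result by $e^{-\epsilon_nz^2}$. If $\epsilon_n\to0$ fast enough, the limits above are unchanged. Convolution preserves log-concavity, and the negative logarithm of a Gaussian mixture of variance $\epsilon_n$ has second derivative at most $1/\epsilon_n$. So the new $f$ satisfies $2\epsilon_n\le-(\log f)''\le2\epsilon_n+1/\epsilon_n$.

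We have $\Phi(0,\omega_b)=0$. The first component of $\Phi$ has derivative $\int_a^b(\ell(b)-\ell)>0$ at $\theta=0$, and the second is an invertible affine function of $\omega$. So $\Phi$ is a homeomorphism between neighborhoods of $(0,\omega_b)$ and of $0$. For large $n$, the map ${\rm id}-\Phi_n\circ\Phi^{-1}$ sends a small closed ball around $0$ into itself. Brouwer's theorem gives a zero of $\Phi_n$ as close as we wish to $(0,\omega_b)$. Normalize the corresponding $f$ to obtain $\varphi$. Its Fourier transform at $\xi_n$ is nonzero because $\omega_a\ne\omega_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
We first find a product noise density $\bar\varphi$ and $\xi\neq0$ such that, for all $\vartheta\in\R$ and $\kappa\in\{0,\frac12\}$,
\begin{equation}\label{eq:min}
m\mapsto\int L(z-m)\big(1+\kappa\cos(\xi z_1+\vartheta)\big)\bar\varphi(z)\,dz\quad\text{is minimized at }m=0 .
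\end{equation}
If $L$ is separable, one summand, say the first, is not a multiple of any $\rho_\tau$. Apply Lemma~\ref{lem:zero} to it. In each other coordinate take a Gaussian, shifted so that the minimizer is $0$.

If $L$ is even in each coordinate, put $\ell_i(t)=\E L(te_i+V)$, with $V$ standard Gaussian on $e_i^\perp$. Suppose every $\ell_i''$ were a point mass. Then $t\mapsto L(te_i+v)$ would be affine on each side of $0$, for every $v\in e_i^\perp$. The asymptotic slope of a finite convex function in a given direction does not depend on the base point. So $L(te_i+v)=c_i|t|+L(v)$ for all $i$, and $L$ would be a quantile loss. Hence the lemma applies to some $\ell_i$, say $\ell_1$. Take standard Gaussians in the other coordinates. The function in \eqref{eq:min} is convex and even in $m_2,\dots,m_d$, so \eqref{eq:min} follows from the lemma.

The minimizer in \eqref{eq:min} is unique. Indeed the weight is positive, so the function could be affine on a segment only if $L$ were affine along every line in that direction, which is impossible.

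Now let $\beta(y)\propto\prod_i1/\cosh(\epsilon y_i)$ be a probability density, and set
\[
p_1=\bar\varphi*\beta,\qquad p_2\propto p_1\,\big(1+\tfrac12\cos\xi x_1\big),\qquad
\cC(y|x)=\frac{\bar\varphi(x-y)\,\beta(y)}{p_1(x)} .
\]
The factors $\beta(y)$ and $p_1(x)$ do not affect \eqref{eq:reg}, so $\cC$ is regular. Under $\cC$ the two posteriors of $x-y$ are the weights in \eqref{eq:min}, with $\vartheta=\xi y_1$. Thus $r(y)=y$ for both. Moreover $q_1=\beta$, while $q_2/\beta$ is not constant because $\int\varphi e^{i\xi z}dz\neq0$.

Both $\log\beta$ and $\log p_1$ are $\epsilon\sqrt d$-Lipschitz. Let $\epsilon\to0$. Then $\cC(\cdot|x)$ approaches $\bar\varphi(x-\cdot)$ in total variation, uniformly in $x$. The distance between $p_1$ and $p_2$ tends to one quarter of the mean of $|\cos|$, which is $1/(2\pi)>1/10$.

Under the additive noise $\bar\varphi(x-y)$, the weights in \eqref{eq:min} acquire the factor $p_1(y+z)/p_1(y)$, which lies between $e^{\pm\epsilon\sqrt d|z|}$. By dominated convergence, the criterion converges to \eqref{eq:min} locally uniformly in $m$ and uniformly in $y$. The phase $\vartheta$ ranges over a compact circle, so the minimizers of these convex functions tend to $0$ uniformly in $y$.
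\end{proof}

\subsection{The Invariant Density}\label{app:rep}

Condition \eqref{eq:reg} shows that, for $y<y'$, the function $\log(\cC(y'|x)/\cC(y|x))$ has slope in $x$ between $\lambda(y'-y)$ and $\Lambda(y'-y)$. This has three consequences.
\begin{itemize}
\item If $q$ is finite almost everywhere, it is finite everywhere and each $P_y$ has all exponential moments. To see this, compare $y$ with distant points on both sides, or in every orthant if $d>1$. The posteriors depend continuously on $y$.
\item For $y<y'$, every $\tau$-quantile of $P_y$ is at most every $\tau$-quantile of $P_{y'}$. So an optimal $r$ has a nondecreasing version, and such a version is a quantile at every $y$. It is the only quantile wherever it is continuous.
\item As $y\to\pm\infty$, $P_y$ concentrates at the corresponding end of the support. So $r$ is constant only for a point mass.
\end{itemize}
From now on $d=1$ and $r$ is nondecreasing and nonconstant. Let $t_-\le t_+$ be the points, possibly infinite, at which $r$ leaves its infimum and reaches its supremum. For a generalized distribution $\mu$ with optimal reconstruction $r$, define
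\[
J(y)=\int G(x,y)\,\mu(dx),\qquad g(y)=\int\rho(D(x,y))\,G(x,y)\,\mu(dx)>0 .
\]

\begin{lemma}\label{lem:rep}
Formula \eqref{eq:rep} holds, and $g(y)=\int g(t)K(t,y)\,dt$ for every $y$. For every finite $a\in[t_-,t_+]$,
\begin{equation}\label{eq:flux}
\int_{t<a}g(t)K\big(t,(a,\infty)\big)\,dt=\int_{t>a}g(t)K\big(t,(-\infty,a]\big)\,dt=\tau(1-\tau)J(a).
\end{equation}
\end{lemma}

\begin{proof}
Normalize $q(0)=1$. Let $x(v)$, $0<v<1$, be the quantile function of $P_0$, and put $G_v(y)=G(x(v),y)/\cC(0|x(v))$. Then $G(x,y)\mu(dx)$ is the image of $G_v(y)\,dv$. Define the continuous function $v(y)$ by
\begin{equation}\label{eq:v}
\int_0^1\big(\tau-\mathbf 1\{v<v(y)\}\big)\,G_v(y)\,dv=0 .
\end{equation}
We have $x(v)\le r(y)$ for $v<v(y)$, and $x(v)\ge r(y)$ for $v>v(y)$.

Suppose $r$ is continuous at $y$. Then $x(\cdot)$ is continuous at $v(y)$ with value $r(y)$, and $\partial_yG_v=D(x(v),y)G_v$. Differentiating \eqref{eq:v} gives
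\[
v'(y)=g(y)/G_{v(y)}(y)>0 .
\]
This holds off a countable set, so $v$ is increasing and locally absolutely continuous. By a change of variables, the part of $\mu$ that comes from $v\in(v(-\infty),v(\infty))$ is the image under $r$ of $g(t)\,dt/G(r(t),t)$.

If $r$ does not attain its supremum, the top of the support is not an atom, and $v(\infty)=1$. If it does, the top is an atom, corresponding to some interval $(v_*,1)$, and its posterior mass tends to $1$. Then $v(\infty)=v_*+\tau(1-v_*)$, so exactly a fraction $\tau$ of the atom has been counted. The factor $w$ restores the rest. The lower end is symmetric. This proves \eqref{eq:rep}.

Substituting \eqref{eq:rep} in the definition of $g$ gives the invariance. The same change of variables in \eqref{eq:v} shows that $w(t)g(t)W(t,a)$ has integral $\tau J(a)$ over $t<a$ and $(1-\tau)J(a)$ over $t>a$. Finally, the probability of crossing $a$ in one step is $(1-\tau)w(t)W(t,a)$ from $t<a$, and $\tau w(t)W(t,a)$ from $t>a$. This gives \eqref{eq:flux}.
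\end{proof}

We will work with the reversed Markov kernel $k(y,t)=g(t)K(t,y)/g(y)$. Call equally spaced points $a_0<\dots<a_5$, with spacing $h$, an {\em $(\eta,\eta')$-window} if
\[
h\,\big(r(a_3)-r(a_2)\big)\ge\eta>0,\qquad h\,\big(r(a_5)-r(a_0)\big)\le\eta' .
\]
Its {\em core} is $I=[a_1,a_4]$. Every bounded interval lies in the core of some window.

\begin{lemma}\label{lem:win}
There is $c>0$, depending only on $\lambda,\Lambda,\tau,\eta,\eta'$, such that
\begin{enumerate}
\item[(i)] the iterated kernels satisfy $(k^2+k^3)(y,t)\ge c/h$ for all $y,t\in I$;
\item[(ii)] $k\big(y,(a_1,a_4]\big)\ge c\,k\big(y,(a_1,\infty)\big)$ for all $y\le a_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a_0\le y\le y'\le a_5$ and $x\ge r(y)$, integrating $D$ gives
\[
G(x,y')\ge e^{-5\Lambda\eta'}\,e^{\lambda(y'-y)(x-r(y))}\,G(x,y).
\]
The mirror inequality holds for $y'\le y$ and $x\le r(y)$. Each of these two half-lines has $P_y$-mass at least $\min(\tau,1-\tau)$. So all values of $J$ on the window are comparable to one number $J_*$.

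Taking $y'=y\pm h$ also shows that $\int e^{\lambda h|x-r(y)|}P_y(dx)\le C$ for $y\in I$. Hence $g\le CJ_*/h$ on $I$. It follows as well that, for a large constant $C$, the sets
\[
[r(a_2)-C/h,\ r(a_2)]\quad\text{and}\quad[r(a_3),\ r(a_3)+C/h]
\]
have mass at least $c$ under $P_{a_2}$ and $P_{a_3}$ respectively. On these sets $|D|\le C'/h$ throughout the window, so both have mass at least $c'$ under every $P_y$ with $y\in I$. One of them is at distance at least $\eta/2h$ from $r(y)$. Thus $g\ge cJ_*/h$ on $I$.

Since $W\ge e^{-5\Lambda\eta'}$ on the window, we obtain
\[
k(y,t)\ge c\,|r(t)-r(y)|\qquad(y,t\in I).
\]
The values of $r$ on the zones $[a_1,a_2]$ and $[a_3,a_4]$ differ by at least $\eta/h$. So $k\ge c/h$, in both directions, between the two zones, and between any point of $I$ and at least one zone. Passing through one zone or both proves (i).

For (ii), consider $t\ge a_3$. Up to a factor independent of $t$ and a factor between $\lambda/\Lambda$ and $\Lambda/\lambda$, the ratio $k(y,t)/k(a_1,t)$ equals
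\[
\frac{r(t)-r(y)}{r(t)-r(a_1)}\cdot\frac{\cC(y|r(t))}{\cC(a_1|r(t))},
\]
which is nonincreasing in $t$. Hence $k(y,t)k(a_1,t')\ge c\,k(y,t')k(a_1,t)$ for $a_3\le t\le a_4<t'$. Integrate over $t$ and $t'$, and use $k(a_1,[a_3,a_4])\ge c$. This gives $k(y,[a_3,a_4])\ge c\,k(y,(a_4,\infty))$, which implies (ii).
\end{proof}

\subsection{Uniqueness}

Let $\mu_1,\mu_2$ be generalized distributions with the same optimal reconstruction $r$. Then $\mu=\mu_1+\mu_2$ has it too, and $g=g_1+g_2$. Let $(T_n)$ be the chain with kernel $K$, and $(Z_n)$ the chain with the reversed kernel $k$ of $\mu$.

The function $u=g_1/g$ takes values in $(0,1)$, and $ku=u$ by Lemma~\ref{lem:rep}. So $u(Z_n)$ is a bounded martingale, with a limit $u_\infty$. By \eqref{eq:rep}, $\mu_1$ and $\mu_2$ are proportional if $u$ is almost everywhere constant. We assume that it is not, and derive a contradiction.

We first record an identity. For a finite $a\in[t_-,t_+]$ put $\cL=(-\infty,a]$ and $\cR=(a,\infty)$. Let $\alpha_\cL(t)=g(t)K(t,\cR)$ on $\cL$, and $\alpha_\cR(t)=g(t)K(t,\cL)$ on $\cR$. These densities are positive almost everywhere, and by \eqref{eq:flux} they have the same finite mass. Along any path,
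\[
g(z_0)k(z_0,z_1)\cdots k(z_{n-1},z_n)=g(z_n)K(z_n,z_{n-1})\cdots K(z_1,z_0).
\]
Integrate over $z_0\in\cR$ and $z_1,\dots,z_{n-1}\in\cL$, and sum over $n\ge2$. We find that, when $Z$ starts from $\alpha_\cL$, its first position in $\cR$ has density
\begin{equation}\label{eq:exc}
\alpha'_\cR(t)=g(t)\,\Pr\nolimits_t(T_1\in\cL\text{ and $T$ later returns to }\cR)\le\alpha_\cR(t).
\end{equation}
The same holds with the two sides exchanged.

{\em Step 1: almost surely, $Z_n\to+\infty$ or $Z_n\to-\infty$.} Take a core $I$ so large that $u$ is not almost everywhere constant on it. By orthogonality of martingale increments,
\[
\sum_n\E\big[(u(Z_{n+2})-u(Z_n))^2+(u(Z_{n+3})-u(Z_n))^2\big]<\infty .
\]
By Lemma~\ref{lem:win}(i), the $n$-th term is at least a positive constant times $\Pr(Z_n\in I)$. So the expected number of visits to $I$ is finite. By (ii), the expected number of upward crossings of $a_1$ is finite too. Since $I$ can be arbitrarily large, the claim follows.

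{\em Step 2: if $\limsup_{y\to\infty}y\,(r(2y)-r(y))>0$, there is a constant $c_+$ such that $u_\infty=c_+$ on $\{Z_n\to+\infty\}$, from every starting point.}
There is $\eta>0$ such that, for arbitrarily large $y$, one of the ten equal parts of $[y,2y]$ has length times increment of $r$ at least $\eta$. Use that part as $[a_2,a_3]$.

If this does not give an $(\eta,20\eta)$-window, then one of the ten equal parts of $[a_0,a_5]$ again has length times increment at least $\eta$. Use it as the new $[a_2,a_3]$ and repeat. (This is the halving argument familiar from Borel's growth lemma.) The spacing halves each time, so everything stays in $[0.6y,2.4y]$. Since $r$ is bounded there, the process stops.

We thus have $(\eta,20\eta)$-windows whose cores $I_j$ go to $+\infty$. Passing to a subsequence, the averages $\bar u_j$ of $u$ over $I_j$ converge to some $c_+$. Let $n_j$ be the first time at which $Z$ exceeds the left end of $I_j$. Given $n_j=n$ and the path up to time $n-1$, we have $Z_n\in I_j$ with probability at least $c$, by (ii). Then (i) gives
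\[
\E\Big[\mathbf 1_{n_j<\infty}\sum_{i=2,3}|u(Z_{n_j+i})-u(Z_{n_j-1})|\Big]
\ge c'\,\E\Big[\mathbf 1_{n_j<\infty}\,|\bar u_j-u(Z_{n_j-1})|\Big].
\]
As $n_j\to\infty$, the left side tends to $0$ by bounded convergence. This proves the claim.

{\em Step 3: if $y\,(r(2y)-r(y))\to0$, then $Z_n\to+\infty$ has probability $0$.}
Summing over dyadic scales shows that $b=\sup r$ is finite and that $s\,(b-r(s))\to0$ as $s\to\infty$. We first find $a$ such that $T$ enters $\cL$ almost surely from every point of $\cR$. If $t_+<\infty$, take $a=t_+$, and $T$ does so in one step.

Otherwise fix a small $\epsilon\le1/4$, and choose $a>\max(0,t_-)$ with $s(b-r(s))\le\epsilon$ for $s\ge a$. Let $V(t)=\int_a^t(b-r)$. A step from $t>a$ ends at a point $y$ with $W(t,y)=e^{-E}$, where $E$ is a standard exponential variable.

For a left step with $y>a$, we have $E\le\Lambda(V(t)-V(y))$. For a right step, put $\delta=b-r(t)$ and $\Delta=V(y)-V(t)$. Then $E\ge\lambda(\delta(y-t)-\Delta)$. Also $b-r(s)\le\min(\delta,\epsilon/s)\le\sqrt{\delta\epsilon/(s-t)}$ for $s>t$. Therefore
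\[
\Delta\le2\sqrt{\epsilon\delta(y-t)}\le2\sqrt{\epsilon(E/\lambda+\Delta)}\le\sqrt\epsilon\,(1+E/\lambda+\Delta),
\]
so $\Delta\le2\sqrt\epsilon\,(1+E/\lambda)$. While $T$ stays in $\cR$, $V(T_n)$ is thus bounded above by a random walk whose mean step is at most $-\tau/\Lambda+2\sqrt\epsilon(1+1/\lambda)$. This is negative for small $\epsilon$. Since $V\ge0$ on $\cR$, the chain must leave $\cR$.

Now \eqref{eq:exc}, with the sides exchanged, gives $\alpha'_\cL=\alpha_\cL$. This has the same mass as $\alpha_\cR$, so $Z$ enters $\cL$ almost surely from almost every point of $\cR$. Each $Z_n$ with $n\ge1$ has a density. Hence $Z$ visits $\cL$ infinitely often, which proves the claim.

{\em Step 4: the contradiction.} Steps 2 and 3 have mirror images at $-\infty$. With $\pi(y)=\Pr_y(Z_n\to+\infty)$, we conclude that
\[
u=c_+\pi+c_-(1-\pi)
\]
for some constants $c_\pm$. As $u$ is not almost everywhere constant, neither is $\pi$, and $c_+\ne c_-$. Since $k\pi=\pi$, Lemma~\ref{lem:win}(i) gives $\pi>0$ everywhere.

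Fix a finite $a\in[t_-,t_+]$. The function $\pi g$ is a linear combination of $g_1$ and $g_2$, so it satisfies the first equality in \eqref{eq:flux}. That is, $\int\pi\alpha_\cL=\int\pi\alpha_\cR$. A path from $\cL$ to $+\infty$ must enter $\cR$, so also $\int\pi\alpha_\cL=\int\pi\alpha'_\cR$.

Because $\pi>0$, \eqref{eq:exc} now forces $\alpha'_\cR=\alpha_\cR$ almost everywhere. Comparing masses as in Step 3, $Z$ visits $\cR$ infinitely often. By Step 1 this means $\pi\equiv1$, a contradiction. Uniqueness is proved.

\subsection{Existence, Continuity and Higher Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Uniqueness and (b) have been shown, and constant functions correspond to point masses.

Suppose $r$ takes values $x_1<\dots<x_n$ on consecutive intervals, separated by $y_1<\dots<y_{n-1}$. Pick $t_j$ inside the $j$-th interval. The law $K(t,\cdot)$ depends only on the interval containing $t$, and it charges every other interval. So $K$ induces an irreducible chain on $n$ states. Let $(\pi_j)$ be its stationary vector, and put
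\[
\mu=\sum_j\frac{\pi_j\,w(t_j)}{G(x_j,t_j)}\,\delta_{x_j}.
\]
The stationary flows across $y_i$ balance:
\[
(1-\tau)\sum_{j\le i}\pi_jw(t_j)W(t_j,y_i)=\tau\sum_{j>i}\pi_jw(t_j)W(t_j,y_i).
\]
This says that $P_{y_i}(X\le x_i)=\tau$. By monotonicity of quantiles, $r$ is optimal for $\mu$.

Next let $r_n\to r$ almost everywhere, where $r_n$ is nondecreasing and optimal for $\mu_n$. The $r_n$ are locally uniformly bounded. Write $P^n_y$ for the posteriors and $l_y(x)=\cC(y|x)/\cC(0|x)$. For $y>0$ the function $l_y$ is increasing, so
\[
\tau\int l_y\,dP_0^n\le\int_{x\le r_n(y)}l_y\,dP^n_0\le l_y(r_n(y)).
\]
With the mirror bound for $y<0$, this bounds every exponential moment of $P_0^n$ uniformly in $n$. So each subsequence has a further subsequence converging weakly to some $P_0$, and along it every $P^n_y$ converges weakly to the corresponding posterior of $\mu(dx)=P_0(dx)/\cC(0|x)$. A limit of quantiles is a quantile of the limit. Hence $r$ is optimal for $\mu$.

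Taking step functions for the $r_n$ proves existence. By uniqueness the limit does not depend on the subsequence, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
Fix $i$ and the coordinates $y_{-i}$. Weight $\mu$ by $\prod_{j\ne i}\cC_j(y_j|x_j)$ and take the $i$-th marginal. For almost every $y_{-i}$ this is a finite measure on $\R$. Its posterior at $y_i$ is the law of $X_i$ given $Y=y$, and its optimal reconstruction is $r_i(\cdot,y_{-i})$.

If two data distributions share $r$, Theorem~\ref{thm:inv} makes these marginals proportional. So the posteriors of $X_i$ agree, and $q_1/q_2$ does not depend on $y_i$. This holds for every $i$. Thus $q_1/q_2$ is almost everywhere constant, and the constant is $1$.

For $d=1$, Theorem~\ref{thm:inv} already gives $\mu_1=\mu_2$. For additive noise, each coordinate of the noise has an entire characteristic function. The characteristic function of the noise is therefore nonzero on a dense subset of $\R^d$. So $q_1=q_2$ implies $\hat\mu_1=\hat\mu_2$ on that set, and everywhere by continuity.
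\end{proof}

\end{document}
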